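\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\def\E{\mathbb{E}}
\def\Rr{\mathbb{R}}
\def\Cc{\mathbb{C}}
\def\Xc{\mathcal{X}}
\def\Rc{\mathcal{R}}
\def\Hc{\mathcal{H}}
\def\Nc{\mathcal{N}}
\def\Oc{\mathcal{O}}
\def\Oct{\tilde{\mathcal{O}}}
\def\eps{\varepsilon}
\def\Dh{\hat{\Delta}}
\def\Rb{\bar{\mathcal{R}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Kernel Bandits with Unknown, Input-Dependent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time needed to evaluate a black box function usually depends on the input, in a way that is not known beforehand. Existing regret bounds for delayed kernel and linear bandits either exclude this dependence or charge the learner for the slowest input. We allow every input its own arbitrary and unknown delay distribution. We propose one algorithm that, for every kernel and every such delay profile, competes with the best learner that is told the profile. The comparison is made after enlarging the sets of slow inputs by a fraction $\eta$, and costs a factor $\Oct(\sqrt{\Gamma_k(T)/\eta})$, where $\Gamma_k(T)$ is the maximum information gain. For fixed $\eta$, this factor is polylogarithmic for the Squared Exponential and Rational Quadratic kernels. We prove that a polynomial factor is unavoidable for general kernels. We also show that the price of delay can be far smaller than the delay itself. If one region responds at once and the rest of the domain after $\tau$ steps, the optimal penalty is $\tau^{2/(2+\omega)}$ up to $T^{o(1)}$ factors. Here $\omega=0$ for Mat\'ern kernels, $\omega=1$ for the Squared Exponential kernel, and $\omega$ is a harmonic measure of the fast region for the Rational Quadratic kernel. The algorithm attains these rates knowing neither the region nor $\tau$.
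\end{abstract}

\section{Introduction}

In a kernel bandit problem, a learner tries to maximise an unknown function using noisy evaluations at points of its choice. The kernel describes how much an evaluation at one point says about the others. When results come back late, the learner has to keep choosing points while it waits. \citet{vakili2023} showed that, for i.i.d.\ sub-exponential delays with known parameters, regret $\Oct(\sqrt{T\Gamma_k(T)}+\E[\tau])$ is achievable over $T$ steps.\footnote{$\Oct$ and $\tilde\Theta$ hide polylogarithmic factors.} Here $\Gamma_k(T)$ is the maximum information gain and $\tau$ is the delay.

In the applications behind this model, however, the delay depends on the query. A reaction is slower at low temperature, a large network trains for longer than a small one, and some configurations never finish. This dependence creates an opportunity, because the kernel lets fast experiments predict slow ones. It also creates two difficulties. The fast inputs may be poor, so that learning from them is expensive. In addition, the learner does not know which inputs are fast, and it can find out that an input is slow only by waiting. How much of the delay can the kernel remove, and must the delays be known in order to remove it?

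In this paper, we address both questions. We propose Thresholded Random Exploration (TRE), an algorithm that is given no information about the delays. Our main result, Theorem~\ref{the:oracle}, holds for every kernel and every assignment $P$ of delay distributions to inputs. It states that
\[
\text{regret of TRE}=\Oct\Big(1+\sqrt{\Gamma_k(T)/\eta}\;\sup_{P'\in\Nc_\eta(P)}\Rc^*(T,P')\Big)\qquad\text{for all }\eta\in(0,1].
\]
Here $\Rc^*(T,P')$ is the minimax regret when $P'$ is known, and $\Nc_\eta(P)$ contains the profiles whose sets of slow inputs exceed those of $P$ by at most a fraction $\eta$. No moment, tail or continuity condition is placed on the delays. For the Squared Exponential (SE) and Rational Quadratic (RQ) kernels, not knowing the delays therefore costs only logarithmic factors against this benchmark. Theorem~\ref{the:price} shows that for some kernels the cost is polynomial.

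We then determine optimal rates. Suppose that some region responds immediately and all other inputs take $\tau$ steps. For the SE kernel, the penalty is of order $\tau^{2/3}$ up to $T^{o(1)}$ factors, even if every good input is slow. For Mat\'ern kernels it stays linear in $\tau$. For the RQ kernel, the exponent depends on the shape of the fast region through a harmonic measure (Theorem~\ref{the:regions}). Dependence on the input can also hurt. For the SE kernel in dimension $d\ge3$, a delay that averages at most one step over the domain can raise the regret from $\Oct(\sqrt T)$ to order $T^{2/3-1/(3d)}$ (Theorem~\ref{the:tails}). TRE attains all of these rates, and it retains the rate of \citet{vakili2023} in their setting (Theorem~\ref{the:basic}).

\section{Background and Related Work}\label{sec:related}

We review the immediate feedback setting, then work on delays, and finally the ideas on which our analysis builds.

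\paragraph{Kernel bandits with immediate feedback.}
The maximum information gain is
\[
\Gamma_k(T)=\sup_{x_1,\dots,x_T}\tfrac12\log\det\big(\mathbf I+[k(x_s,x_t)]_{s,t\le T}\big)
\]
\citep{srinivas2010}. Batch Pure Exploration (BPE) has regret $\Oct(\sqrt{T\Gamma_k(T)})$ \citep{li2022}. Lower bounds matching up to logarithms were given for SE and Mat\'ern kernels by \citet{scarlett2017}, and for all non-constant continuous kernels by \citet{ma2026}. On $[0,1]^d$, $\Gamma_k(T)$ is of order $T^{d/(2\nu+d)}$ for the Mat\'ern kernel of smoothness $\nu$. It is polylogarithmic for the SE kernel $e^{-|x-x'|^2/(2\ell^2)}$ and the RQ kernel $(1+|x-x'|^2/\ell^2)^{-a}$, $a>0$; see \citet{janz2026} and \citet[Table~1]{ma2026}.

\paragraph{Delayed feedback in stochastic bandits.}
Arm-dependent delays with independent arms were studied by \citet{manegueu2020}, \citet{lancewicki2021} and \citet{han2026}. In that setting, one arm says nothing about the mean of another. \citet{yang2023} reduced i.i.d.\ delays to batching. For linear bandits with $K$ arms in dimension $d$ and unknown arm-dependent delays, \citet{schlisselberg2026} proved a regret bound of $\Oc(\sqrt{dT\log(KT)}+\max_x\E[\tau_x])$, together with a quantile version. Their penalty is set by the slowest arm.

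\paragraph{Delayed feedback in kernel bandits.}
\citet{verma2022} obtained a penalty of order $\Gamma_k(T)\E[\tau]$. \citet{vakili2023} reduced it to $\E[\tau]$ by lengthening the rounds of BPE by a known bound on the delay. That paper and \citet{schlisselberg2026} are the closest to ours. We know of no earlier result that competes with a learner who knows the delay profile, or that identifies a minimax penalty sublinear in the delay for a standard kernel.

\paragraph{Origins of the techniques.}
Sampling in inverse proportion to estimated gaps goes back to \citet{abe1999}. Refining all gap estimates in rounds, without eliminating inputs, follows \citet{wagenmaker2021}. Uniform sampling was used to shrink posterior variances by \citet{salgia2024}, and to reduce leverage scores iteratively by \citet{cohen2015}. The exponent $2/3$ is familiar from partial monitoring \citep[e.g.,][]{kirschner2020}. Our lower bounds apply Le Cam's method around a reference function, in the spirit of \citet{foster2021}. The role of potential theory in analytic extrapolation is classical; see \citet{demanet2019} and \citet{trefethen2020}. The proof of Theorem~\ref{the:price} reveals a hidden structure step by step, as in lower bounds for parallel optimisation \citep{nemirovski1994}.

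\section{Problem Definition}\label{sec:PF}

Let $\Xc\subset\Rr^d$ be compact, possibly finite. Let $k$ be a continuous positive semidefinite kernel with $k(x,x)\le1$, reproducing kernel Hilbert space (RKHS) $\Hc_k$, and norm $\|\cdot\|$. Write $\phi(x)=k(\cdot,x)$. At each step $t=1,\dots,T$, with $T\ge64$, the learner queries a point $X_t$, which generates the value $y_t=f(X_t)+\xi_t$. The gap of an input is $\Delta(x)=\max f-f(x)$, and the regret is $\Rc(T)=\sum_{t=1}^T\Delta(X_t)$.

\begin{assumption}\label{ass:f}
We have $\|f\|\le1$. The noise terms are independent, with $\E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda\in\Rr$.
\end{assumption}

We measure sets of inputs by a probability measure $\pi$ from which the learner can sample.

\begin{assumption}\label{ass:pi}
For a known $\kappa>0$ and all $x\in\Xc$, we have $\pi\{z:\|\phi(z)-\phi(x)\|\le T^{-2}\}\ge\kappa$.
\end{assumption}

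This takes the place of the usual discretisation assumption. For uniform $\pi$, it holds with $\kappa=1/|\Xc|$ on a finite domain. On $[0,1]^d$, it holds with $\kappa=T^{-\Oc(1)}$ for the SE, RQ and Mat\'ern kernels. Throughout,
\[
L=\lceil\log_2(T/\kappa)\rceil,\qquad \beta=4\sqrt L,\qquad \Gamma=\max\{1,\Gamma_k(T)\}.
\]

\paragraph{Delayed feedback.}
A \emph{delay profile} $P$ assigns to each $x$, measurably, a distribution $P_x$ on $\{0,1,\dots,\infty\}$. Given $X_t$, the delay $\tau_t\sim P_{X_t}$ is drawn independently of the past and of the noise. The pair $(t,y_t)$ is revealed at the end of step $t+\tau_t$. For $n\ge1$ and $q\in(0,1]$, define
\[
p_n(x)=P_x(\tau<n),\qquad S_{n,q}=\{x:p_n(x)<q\}.
\]
The \emph{slow set} $S_{n,q}$ consists of the inputs whose $q$-quantile of delay is at least $n$.

\paragraph{The benchmark.}
Let $\Rc^*(T,P)=\inf\sup_{\|f\|\le1}\E\Rc(T)$ under standard Gaussian noise, where the infimum is over algorithms that may depend on $P$.

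No single algorithm can match $\Rc^*(T,P)$ for every $P$. For example, on $[0,1]^d$, let the points of a uniformly random translate of $\mathbb Q^d$ respond at once, and let the others never respond. A learner who knows the translate can run BPE on it, whereas a learner who does not almost surely sees nothing.

We therefore let the benchmark tolerate a small change of profile. Write $P'\in\Nc_\eta(P)$ if the slow sets $S'_{n,q}$ of $P'$ satisfy
\begin{equation}\label{eq:nbhd}
S_{n,q}\subseteq S'_{n,q}\quad\text{and}\quad\pi(S'_{n,q})\le(1+\eta)\,\pi(S_{n,q})\qquad\text{for all }n,q,
\end{equation}
and set $\Rc^*_\eta(T,P)=\sup_{P'\in\Nc_\eta(P)}\Rc^*(T,P')$. The competing learner is told $P'$ exactly. If the delay does not depend on the input, every such $P'$ equals $P$ almost everywhere.

\section{Confidence Bounds}

For a multiset $D$ of observed inputs, let $V_D=I+\sum_{z\in D}\phi(z)\otimes\phi(z)$. The kernel regression predictor and its uncertainty estimates are
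\[
\mu_D=V_D^{-1}\sum_{z\in D}y_z\phi(z),\qquad
\sigma_D(x)=\|V_D^{-1/2}\phi(x)\|,\qquad
\sigma_D(x,x')=\|V_D^{-1/2}(\phi(x)-\phi(x'))\|.
\]
The last two are the usual posterior standard deviations of $f(x)$ and $f(x)-f(x')$. With $G_D=\{g:\|g\|^2+\sum_{z\in D}g(z)^2\le1\}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
\sigma_D(x)=\max_{g\in G_D}|g(x)|,\qquad \sigma_D(x,x')=\max_{g\in G_D}\big(g(x)-g(x')\big).
\end{equation}
In particular, $\sigma_D(x)\le1$, and adding data never increases it. The next lemma is a version for differences of the bound of \citet{vakili2021}. Its proof is in the appendix.

\begin{lemma}\label{lem:conf}
Let $D$ have at most $T$ points, chosen independently of their noise terms. Under Assumptions~\ref{ass:f} and~\ref{ass:pi}, with probability at least $1-T^{-2}$, for all $x,x'\in\Xc$,
\begin{equation}\label{eq:conf}
|(\mu_D-f)(x)-(\mu_D-f)(x')|\le\beta\big(\sigma_D(x,x')+1/T\big).
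\end{equation}
\end{lemma}

\section{Thresholded Random Exploration}

Two features of BPE are unsuited to our setting. Elimination discards poor inputs, although they may be the only ones that respond. Also, the single most uncertain input may never respond. TRE keeps every input available, and samples at random among those that are still uncertain.

TRE maintains gap estimates $\Dh$, an accuracy $\eps$, and an incumbent $\hat x$ with $\Dh(\hat x)=0$. A \emph{trial} at $z$ queries $z$ with probability
\[
w(z)=\frac{\eps}{\Dh(z)+\eps},
\]
and queries $\hat x$ otherwise. When the gap estimates are accurate, a trial has expected regret $\Oc(\eps)$ wherever it is made.

Round $r$ has patience $n=2^r$. A trial is \emph{recorded} if it takes the first option and its delay is less than $n$. The round has $L$ stages. Each stage makes trials in the sets where the score $w\sigma_D^2$ exceeds each of $L$ thresholds, and then waits $n$ steps. Responsive inputs drop out of these sets from stage to stage. The sampling thus concentrates on the remaining inputs, and no delay distribution is ever estimated.

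At the end of the round, TRE tests whether
\begin{equation}\label{eq:test}
16\beta\big(\sigma_D(x,x')+1/T\big)\le\Dh(x)+\Dh(x')+2\eps\qquad\text{for all }x,x'\in\Xc.
\end{equation}
If so, it refits the gaps and halves $\eps$. Otherwise it keeps its estimates. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[h]
\caption{Thresholded Random Exploration (TRE)}\label{alg}
\begin{algorithmic}
\State Input: $k$, $\pi$, $\kappa$, $T$
\State Initialise: $\Dh\equiv0$, $\eps=2$, any $\hat x\in\Xc$
\For{$r=1,2,\dots$, stopping after $T$ steps}
\State $n\gets2^r$, \ $D\gets\emptyset$, \ $w\gets\eps/(\Dh+\eps)$
\For{stages $j=1,\dots,L$}
\For{blocks $i=1,\dots,L$}
\State $U\gets\{x:w(x)\sigma_D^2(x)>2^i\Gamma/n\}$ \hfill\texttt{\# inputs still uncertain}
\State Make $24Ln$ independent trials at points drawn from $\pi(\cdot\mid U)$
\State (if $\pi(U)=0$, query $\hat x$ for these steps)
\EndFor
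\State Query $\hat x$ for $n$ steps \hfill\texttt{\# wait for feedback}
\State Add the recorded trials of this stage to $D$
\EndFor
\If{\eqref{eq:test} holds}
\State $\hat x\gets\arg\max\mu_D$, \ $\Dh\gets\mu_D(\hat x)-\mu_D$, \ $\eps\gets\eps/2$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}

Let $\Rb(T,P)$ be the supremum of the expected regret of TRE over all $f$ and all noise allowed by Assumption~\ref{ass:f}. By definition, $\Rc^*(T,P)\le\Rb(T,P)$. We first treat general kernels and then specialise to the standard ones. All proofs are in the appendix.

\begin{theorem}\label{the:oracle}
Consider the problem of Section~\ref{sec:PF} under Assumptions~\ref{ass:f} and~\ref{ass:pi}. There is an absolute constant $C$ such that, for every delay profile $P$ and every $\eta\in(0,1]$,
\[
\Rb(T,P)\le CL^5\Big(1+\sqrt{\Gamma/\eta}\;\Rc^*_\eta(T,P)\Big).
\]
\end{theorem}

The algorithm does not depend on $\eta$. When almost all inputs respond in time, the extra factor $\sqrt\Gamma$ disappears.

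\begin{theorem}\label{the:basic}
In the same setting, suppose that $\pi(S_{\bar\tau,q})<\kappa/4$ for some integer $\bar\tau\ge1$ and some $q\in(0,1]$. Then
\[
\Rb(T,P)\le CL^5\big(\sqrt{T\Gamma/q}+\bar\tau\big).
\]
\end{theorem}

Let $\tau$ be the delay of an input drawn from $\pi$. Then $\pi(S_{n,1/2})\le2\Pr[\tau\ge n]$. The rate $\Oct(\sqrt{T\Gamma}+\E[\tau])$ of \citet{vakili2023} therefore holds whenever this marginal delay is sub-exponential with fixed parameters, however it depends on the input.

\begin{proof}[Proof Sketch]
In each stage, the responsive part of an uncertain set shrinks to at most half the previous measure of that set. After $L$ stages, the responsive inputs with a large score make up at most an $\eta$ fraction of the measure of the slow set. Slowing these inputs down gives a profile $P'\in\Nc_\eta(P)$. If the test fails, \eqref{eq:dual} supplies a function $g$ that changes the best input and is small wherever information is cheap under $P'$. Even a learner who knows $P'$ cannot affordably determine the sign of a suitable multiple of $g$. Each failed test thus proves a lower bound on the benchmark, and the regret per round of TRE grows only after a failed test.
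\end{proof}

In general, the dependence on $\Gamma$ in Theorem~\ref{the:oracle} cannot be replaced by logarithms.

\begin{theorem}\label{the:price}
For infinitely many $T$, there is a kernel on at most $T^2$ points, with $\pi$ uniform, that has the following property. For every algorithm that is not given the profile, there are $P$ and $\|f\|\le1$ such that, under standard Gaussian noise,
\[
\E\Rc(T)\ge T^{1/15}\big(1+\Rc_1^*(T,P)\big).
\]
\end{theorem}

For the rest of this section, $\Xc=[0,1]^d$, $\pi$ is uniform, and the kernel is fixed. A \emph{region} is a nonempty finite union of closed axis-parallel boxes of positive volume in $\Xc$. We attach an exponent $\omega(F)\in[0,1]$ to each region $F\ne\Xc$. For Mat\'ern kernels $\omega(F)=0$, and for the SE kernel $\omega(F)=1$. For the RQ kernel, let $\Omega_b=\{z\in\Cc^d:|\operatorname{Im}z|<b\}$ and define
\begin{align}
\omega_b(x,F)&=\inf\{-u(x):u\le0\text{ is plurisubharmonic on }\Omega_b,\ u\le-1\text{ on }F\},\label{eq:omega}\\
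\omega(F)&=\inf_{x\in\Xc\setminus F}\omega_{\ell/2}(x,F).\nonumber
\end{align}
When $d=1$, $\omega_b(x,F)$ is the probability that planar Brownian motion started at $x$ hits $F$ before leaving the strip $\Omega_b$, so that $0<\omega(F)<1$. For all kernels, set $\omega(\emptyset)=0$.

\begin{theorem}\label{the:regions}
Let $k$ be an SE, RQ or Mat\'ern kernel. Fix regions $F_1\subsetneq\dots\subsetneq F_M=\Xc$, and put $F_0=\emptyset$. Let $P$ have deterministic delay $\tau^{(i)}$ on $F_i\setminus F_{i-1}$, where $0\le\tau^{(1)}\le\dots\le\tau^{(M)}\le T$. Uniformly in these delays, both $\Rc^*(T,P)$ and $\Rb(T,P)$ are within a factor $T^{o(1)}$ of
\[
\sqrt{T\Gamma_k(T)}+\sum_{i=1}^M\big(\tau^{(i)}\big)^{\frac{2}{2+\omega(F_{i-1})}}.
\]
\end{theorem}

For the SE kernel, the rate is $\sqrt T+\tau_{\min}+\tau_{\max}^{2/3}$, so only the shortest delay is paid in full. Our last result assumes nothing about the location or shape of the slow sets.

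\begin{theorem}\label{the:tails}
Fix $\alpha>0$. Let $\mathcal P_\alpha$ be the set of profiles with $\pi(S_{n,1/2})\le n^{-\alpha}$ for all $n$. Then $\sup_{P\in\mathcal P_\alpha}\Rc^*(T,P)$ and $\sup_{P\in\mathcal P_\alpha}\Rb(T,P)$ are both
\begin{itemize}
\item $\tilde\Theta\big(\sqrt T+T^{\frac23-\frac{\alpha}{3d}}\big)$ for the SE and RQ kernels;
\item $\tilde\Theta\big(T^{\frac{\nu+d}{2\nu+d}}+T^{1-\frac{\alpha\nu}{d}}\big)$ for Mat\'ern kernels with $\nu<1$.
\end{itemize}
\end{theorem}

For the SE and RQ kernels, the immediate feedback rate thus survives exactly when $\alpha\ge d/2$. For $\alpha=1$, the profile used in the lower bound has average delay at most one.

\section{Conclusion}

When delays depend on the input, their cost is governed by how well the kernel extrapolates from fast inputs to slow ones. We found the exact exponents in two settings, and gave one algorithm that attains them without information about the delays. For kernels with polylogarithmic information gain, it is within logarithmic factors of the benchmark $\Rc^*_\eta$ on every profile. For general kernels, no algorithm has this property.

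Some gaps remain. The best power of $\Gamma$ in Theorem~\ref{the:oracle} lies between $1/15$ and $1/2$. For Mat\'ern kernels, we do not know whether any power is needed, and we have not determined the rate in Theorem~\ref{the:tails} for $\nu\ge1$. We have not optimised the logarithmic factors, and we do not treat delays that depend on the noise.

\appendix
\section{Proofs}

We begin with three probabilistic tools. Four steps then prove Theorems~\ref{the:oracle} and~\ref{the:basic}. The results for specific kernels follow, and Theorem~\ref{the:price} comes last. Round lengths are deterministic. A round is \emph{complete} if it ends by step $T$, in which case $n\le T$.

\subsection{Preliminaries}

\paragraph{Confidence intervals.}
We prove Lemma~\ref{lem:conf}. For $v\in\Hc_k$,
\[
\langle\mu_D-f,v\rangle=-\langle f,V_D^{-1}v\rangle+\sum_{z\in D}\xi_z\langle\phi(z),V_D^{-1}v\rangle.
\]
The first term is at most $\|V_D^{-1/2}v\|$ in absolute value. The squared coefficients of the noise sum to at most $\|V_D^{-1/2}v\|^2$. Hence $|\langle\mu_D-f,v\rangle|\le\beta\|V_D^{-1/2}v\|$, except with probability $2e^{-(\beta-1)^2/2}\le2(\kappa/T)^4$. The same probability bound applies to each event $|\xi_z|>\beta-1$. If none of these events occurs, the display also gives $\|\mu_D-f\|\le\beta\sqrt T$.

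Take a maximal subset of $\Xc$ whose features are more than $2T^{-2}$ apart. By Assumption~\ref{ass:pi}, it has at most $1/\kappa$ points. A union bound over its pairs and over the noise terms has failure probability at most $T^{-2}$. Replacing an arbitrary pair by the nearest pair in the subset changes $v=\phi(x)-\phi(x')$ by at most $4T^{-2}$. This adds at most $4\beta T^{-2}+4\beta T^{-3/2}\le\beta/T$ to the bound. \qed

\paragraph{Random sampling.}

\begin{lemma}\label{lem:block}
Consider a block of a complete round, with sampling set $U$. Let $D$ be the data at the end of its stage. With probability at least $1-T^{-3}$,
\begin{equation}\label{eq:block}
\int_U p_n\,w\,\sigma_D^2\,d\pi\le\frac{\Gamma}{2n}\,\pi(U).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the past, and assume $\pi(U)>0$. The trial points $z_l$ and their recording indicators $B_l$ form i.i.d.\ pairs, with $\E[B_l\mid z_l]=p_n(z_l)w(z_l)$. Let $\sigma_{l-1}$ be computed from the recorded trials among the first $l-1$ of the block. Put $Y_l=B_l\sigma_{l-1}^2(z_l)\in[0,1]$. The determinant identity of \citet{srinivas2010} gives $\sum_l\log(1+Y_l)\le2\Gamma$, so $\sum_lY_l\le3\Gamma$.

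Let $m_l$ be the mean of $Y_l$ given the earlier pairs. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_l(m_l/2-Y_l)$ is a supermartingale. Thus, except with probability $e^{-3L}\le T^{-3}$,
\[
\sum_lm_l\le6\Gamma+6L\le12L\Gamma.
\]
Since $\sigma_D\le\sigma_{l-1}$, each of the $24Ln$ terms $m_l$ is at least $\pi(U)^{-1}\int_Up_nw\sigma_D^2\,d\pi$.
\end{proof}

Call a complete round \emph{good} if \eqref{eq:conf} holds for its final data and \eqref{eq:block} holds for all its blocks. The queries within a round depend on earlier rounds, internal randomness and delays, but not on the noise of that round. Lemma~\ref{lem:conf} therefore applies. There are at most $T/2$ complete rounds and at most $T$ blocks in them, so all complete rounds are good with probability at least $1-1/T$.

\paragraph{A lower bound for known profiles.}

\begin{lemma}\label{lem:two}
Let $n\le T$, $\eps_0>0$ and $\|f_0\|+\|g\|\le1$. Write $\Delta_0$ for the gap function of $f_0$. Suppose that
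\begin{align}
g(x)-g(x')&\ge\Delta_0(x)+\Delta_0(x')+\eps_0&&\text{for some }x,x',\label{eq:sep}\\
n\,p_n(z)\,g(z)^2&\le\frac{\Delta_0(z)+\eps_0}{8\eps_0}&&\text{for all }z.\label{eq:hide}
\end{align}
Then $\Rc^*(T,P)\ge n\eps_0/4$.
\end{lemma}

\begin{proof}
Fix an algorithm and put $f_\pm=f_0\pm g$. Let $Q_0$ and $Q_\pm$ be the laws of $(X_t,\tau_t,y_t\mathbf 1\{\tau_t<n\})_{t\le n}$ under $f_0$ and $f_\pm$. This record contains all feedback received in the first $n$ steps. We may assume $\E_0\sum_{t\le n}\Delta_0(X_t)\le n\eps_0$, since otherwise $f_0$ proves the claim. By the chain rule and \eqref{eq:hide},
\[
\mathrm{KL}(Q_0\|Q_\pm)=\tfrac12\E_0\sum_{t\le n}p_n(X_t)g(X_t)^2\le\tfrac18.
\]
Pinsker's inequality and the triangle inequality give $\mathrm{TV}(Q_+,Q_-)\le1/2$. At any input $z$, the gaps under $f_+$ and $f_-$ sum to at least $f_+(x)+f_-(x')-2f_0(z)$, which is at least $\eps_0$ by \eqref{eq:sep}. Integrating against $\min(Q_+,Q_-)$ shows that the two expected regrets sum to at least $n\eps_0/2$.
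\end{proof}

\subsection{Proof of Theorems~\ref{the:oracle} and~\ref{the:basic}}

\paragraph{Step 1 (Accuracy of the gap estimates).}
We claim that, if all earlier rounds are good, then throughout the current round
\begin{equation}\label{eq:inv}
\tfrac12(\Delta+\eps)\le\Dh+\eps\le2(\Delta+\eps).
\end{equation}
This holds initially because $0\le\Delta\le2$, and a failed test changes nothing. Suppose the test passes in a good round. By \eqref{eq:conf}, \eqref{eq:test} and \eqref{eq:inv}, the error of $\mu_D$ on any difference $f(x)-f(x')$ is at most $(\Delta(x)+\Delta(x')+2\eps)/8$.

Let $x^*$ maximise $f$, let $x^+$ maximise $\mu_D$, and let $\Dh^+$ be the new estimate. Then
\begin{align*}
\Dh^+(x)&\ge\mu_D(x^*)-\mu_D(x)\ge\Delta(x)-\tfrac18(\Delta(x)+2\eps),\\
\Dh^+(x)&\le\Delta(x)-\Delta(x^+)+\tfrac18(\Delta(x)+\Delta(x^+)+2\eps)\le\Delta(x)+\tfrac18(\Delta(x)+2\eps).
\end{align*}
So $|\Dh^+-\Delta|\le\frac12(\Delta+\eps/2)$, which gives \eqref{eq:inv} with $\eps/2$ in place of $\eps$.

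\paragraph{Step 2 (Cumulative regret).}
Call a round \emph{critical} if it and all earlier rounds are good and its test fails. We claim that, for any deterministic $B\ge2$,
\begin{equation}\label{eq:master}
n\eps\le B\text{ in every critical round}\quad\Longrightarrow\quad\E\Rc(T)\le150L^4B+2.
\end{equation}
The product $n\eps$ starts at $4$. It is unchanged after a passed test and doubles after a failed one. Hence $4\le n\eps\le2B$ as long as all earlier rounds are good.

In such a round, \eqref{eq:inv} gives $\Delta(\hat x)\le\eps$ and $w\Delta\le2\eps$. Each step therefore has expected regret at most $3\eps$. A round has at most $25L^3n$ steps, and there are at most $L$ rounds. The event that some complete round is not good contributes at most $2T\cdot T^{-1}$. This proves \eqref{eq:master}.

We will always take $B\ge32\beta$, so only critical rounds with $n\eps>32\beta$ need attention. In such a round $\eps>32\beta/T$. The failure of \eqref{eq:test}, together with \eqref{eq:inv}, then gives a pair with
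\begin{equation}\label{eq:fail}
32\beta\,\sigma_D(x,x')>\Delta(x)+\Delta(x')+\eps.
\end{equation}
Since $\sigma_D(x,x')\le\sigma_D(x)+\sigma_D(x')$, one of the two points, say $x$, satisfies
\begin{equation}\label{eq:failone}
64\beta\,\sigma_D(x)>\Delta(x)+\eps.
\end{equation}

\paragraph{Step 3 (Uncertainty at the end of a round).}
Let $s=w\sigma_D^2$ be the final score of a critical round. By \eqref{eq:inv},
\begin{equation}\label{eq:score}
\sigma_D^2\le2s\,(\Delta+\eps)/\eps.
\end{equation}

\begin{lemma}\label{lem:key}
In a critical round, for all $q,\eta\in(0,1]$,
\[
\pi\Big\{x\notin S_{n,q}:\ s(x)>\frac{36\Gamma}{\eta qn}\Big\}\le\eta\,\pi(S_{n,q}).
\]
If $\pi(S_{n,q})<\kappa/4$, then $s\le36\Gamma/(qn)$ everywhere.
\end{lemma}

\begin{proof}
Put $\theta=\Gamma/n\ge1/T$. We first take $q=2^{-i}$ with $1\le i\le L$, and prove both claims with $18$ in place of $36$.

Let $s_j$ be the score after $j$ stages. Put $U_j=\{s_j>\theta/q\}$ and $m=\pi(S_{n,q})$. The sets $U_j$ decrease, and block $i$ of stage $j$ samples from $U_{j-1}$. On $U_j\setminus S_{n,q}$ we have $p_ns_j>\theta$. Thus \eqref{eq:block} gives $\pi(U_j)\le m+\pi(U_{j-1})/2$, and so
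\[
\pi(U_{L-1})\le2m+2^{1-L}\le2m+\kappa/4.
\]

Suppose $m\ge\kappa/4$, so that $\pi(U_{L-1})\le3m$. The set $\{x\notin S_{n,q}:s(x)>18\theta/(\eta q)\}$ lies in $U_{L-1}$, and $p_ns>18\theta/\eta$ on it. By \eqref{eq:block} for the last stage, its measure is at most $3m\eta/36\le\eta m$.

Suppose $m<\kappa/4$, so that $\pi(U_L)<\kappa$. By Assumption~\ref{ass:pi}, every $x$ has a point $z\notin U_L$ with $\|\phi(x)-\phi(z)\|\le T^{-2}$. Since $\eps\ge4/T$, we have $\Delta(z)\le\Delta(x)+\eps$, and \eqref{eq:inv} gives $w(x)\le8w(z)$. Hence
\[
s(x)\le2w(x)\sigma_D^2(z)+2T^{-4}\le16\theta/q+2T^{-4}\le18\theta/q.
\]
This proves both claims in this case.

For general $q$, choose $i\ge1$ with $2^{-i}<q\le2^{1-i}$. If $i\le L$, apply the above to $2^{-i}$, using $S_{n,2^{-i}}\subseteq S_{n,q}$ and $18\cdot2^i\le36/q$. If $i>L$, then $\theta/q\ge1\ge s$, and there is nothing to prove.
\end{proof}

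Theorem~\ref{the:basic} now follows. If $n<\bar\tau$, then $n\eps\le2\bar\tau$. Otherwise $\pi(S_{n,q})<\kappa/4$, and Lemma~\ref{lem:key} with \eqref{eq:score} gives
\[
\sigma_D\le\sqrt{72\Gamma/(qn)}\;(\Delta+\eps)/\eps.
\]
By \eqref{eq:failone}, $n\eps\le64\beta\sqrt{72T\Gamma/q}$. It remains to apply \eqref{eq:master}.

\paragraph{Step 4 (A failed test gives a hard instance).}
Fix a critical round satisfying \eqref{eq:fail}. Put $A=36\Gamma/\eta$ and $u(z)=A/(ns(z))\in(0,\infty]$. Define a profile $P'$ by
\[
p'_j=\min\{p_j,u\}\quad(j\le n),\qquad p'_j=p_j\quad(j>n).
\]
These functions are nondecreasing in $j$, so they do define a profile. Also $S_{j,q}\subseteq S'_{j,q}$, with equality for $j>n$. For $j\le n$,
\[
S'_{j,q}\setminus S_{j,q}=\{p_j\ge q,\ u<q\}\subseteq\{x\notin S_{n,q}:s(x)>A/(qn)\}.
\]
By Lemma~\ref{lem:key}, this set has measure at most $\eta\pi(S_{n,q})\le\eta\pi(S_{j,q})$. Hence $P'\in\Nc_\eta(P)$.

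By \eqref{eq:dual}, there is a function $g_1$ with $\|g_1\|\le1$, $|g_1|\le\sigma_D$ and $g_1(x)-g_1(x')=\sigma_D(x,x')$. Put $c_0=1/(4\sqrt A)$ and
\[
g=c_0g_1,\qquad f_0=\frac{c_0}{32\beta}f,\qquad \eps_0=\frac{c_0}{32\beta}\eps.
\]
Then $\|f_0\|+\|g\|\le1$, and \eqref{eq:fail} gives \eqref{eq:sep}. Since $np'_ns\le A$, inequality \eqref{eq:score} gives
\[
np'_ng^2\le2Ac_0^2\,\frac{\Delta+\eps}{\eps}=\frac{\Delta_0+\eps_0}{8\eps_0},
\]
which is \eqref{eq:hide} for $P'$. Lemma~\ref{lem:two} yields $n\eps_0/4\le\Rc^*(T,P')$, and therefore
\[
n\eps\le3072\,\beta\sqrt{\Gamma/\eta}\;\Rc^*_\eta(T,P).
\]
Although $P'$ depends on the run, the right side does not. Theorem~\ref{the:oracle} follows from \eqref{eq:master}. \qed

\subsection{Proof of Theorems~\ref{the:regions} and~\ref{the:tails}}

In this subsection, the positive constants $c,C$ may change from line to line. They may depend on the kernel, the regions and the fixed exponents, but not on $T$, $\delta$ or the delays.

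\paragraph{Facts about the kernels.}
For a stationary kernel with spectral density $\hat k$, the squared RKHS norm on $\Rr^d$ is a constant times $\int|\hat g|^2/\hat k$. The RKHS on $\Xc$ consists of restrictions, with the norm of the smallest extension. We use the following consequences.

The Mat\'ern RKHS is the Sobolev space of order $\nu+d/2$. Thus a smooth bump of height $ch^\nu$, supported on a cube of side $h\le1$, has norm at most one. For $\nu<1$, the unit ball is uniformly $\nu$-H\"older.

For the SE and RQ kernels, $\hat k$ has moments of all orders. The derivatives of each order are therefore uniformly bounded over the unit ball.

The RQ kernel is a Gamma mixture of Gaussians, which gives
\[
\hat k(\lambda)=c\int_0^\infty t^{a-1-d/2}e^{-t-\ell^2|\lambda|^2/(4t)}\,dt.
\]
This function is positive, integrable and decreasing in $|\lambda|$. It equals $e^{-(\ell+o(1))|\lambda|}$ as $|\lambda|\to\infty$. Two properties follow.
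\begin{itemize}
\item[(i)] For $b<\ell/2$, the functions in the unit ball extend holomorphically to $\Omega_b$ with a uniform bound. This follows from Fourier inversion and the Cauchy--Schwarz inequality.
\item[(ii)] Let $b>\ell/2$, and let $G$ be holomorphic on $\Omega_b$ with $|G(z)|\le(1+|z|)^j$. Then $\operatorname{Re}G(x)\,e^{-|x|^2}$ has norm at most a constant depending on $b$ and $j$. Indeed, shifting the contour bounds its Fourier transform by $Ce^{-b_1|\lambda|}$ for any fixed $b_1\in(\ell/2,b)$.
\end{itemize}

For both the SE and RQ kernels, there is a continuous $\psi>0$ whose product with any polynomial lies in $\Hc_k$. For RQ, take $\psi=e^{-|x|^2}$ and use (ii). For SE, take $\psi=k(\cdot,0)$. The products are then combinations of derivatives of $z\mapsto k(\cdot,z)$ at $0$.

Finally, a learner with immediate feedback can simulate any known profile. The lower bound of \citet{ma2026} therefore gives $\Rc^*(T,P)\ge c\sqrt{T\Gamma_k(T)/\log T}$ for every $P$. This accounts for the first term in each lower bound.

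\paragraph{Filling small holes.}
The Remez inequality of \citet{brudnyi1973} states that, for a convex body $K\subset\Rr^d$, a measurable $K'\subseteq K$ of positive volume, and a polynomial $Q$ of degree at most $j$,
\begin{equation}\label{eq:remez}
\sup_K|Q|\le\big(4d\operatorname{vol}(K)/\operatorname{vol}(K')\big)^j\sup_{K'}|Q|.
\end{equation}
On a cube $K\subseteq\Xc$ of side $h$, every $g\in G_D$ is within $Ch^\gamma$ of a polynomial of degree at most $\gamma$. Here $\gamma$ is any fixed positive integer for SE and RQ, and $\gamma=\nu$ for Mat\'ern kernels with $\nu<1$. By \eqref{eq:dual} and \eqref{eq:remez}, whenever $\pi(E)\le h^d/2$,
\begin{equation}\label{eq:fill}
\sup_K\sigma_D\le C\Big(h^\gamma+\sup_{K\setminus E}\sigma_D\Big).
\end{equation}

\paragraph{Extrapolation from a region.}

\begin{lemma}\label{lem:extra}
Let $k$ be the SE or RQ kernel, let $F\ne\Xc$ be a region, put $\omega=\omega(F)$, and fix $\zeta>0$.
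\begin{itemize}
\item[(a)] If $\|g\|\le1$ and $\sup_F|g|\le\delta\in(0,1]$, then $\sup_\Xc|g|\le C\delta^{\omega-\zeta}$.
\item[(b)] There are distinct $x,x'\in\Xc\setminus F$ such that, for every $\delta\in(0,1]$, some $g$ satisfies $\|g\|\le\frac12$, $\sup_F|g|\le\delta$ and $g(x)-g(x')\ge c\delta^{\omega+\zeta}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{SE kernel.} The Gaussian moments of $\hat k$ bound the $j$-th directional derivatives of $g$ by $C^j\sqrt{j!}$. So, on $\Xc$, $g$ is within $C^j/\sqrt{j!}$ of a polynomial of degree less than $j$. By \eqref{eq:remez},
\[
\sup_\Xc|g|\le C^j\big(\delta+1/\sqrt{j!}\big).
\]
The least $j\ge1$ with $j!\ge\delta^{-2}$ is $o(\log(1/\delta))$ as $\delta\to0$. This proves (a). For (b), take any two points outside $F$ and $g(z)=c\delta\,\psi(z)\,(z-x')\cdot(x-x')$.

\emph{RQ kernel.} Call $u$ admissible if it meets the constraints in \eqref{eq:omega}. We first show that
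\begin{equation}\label{eq:cont}
\omega_{b'}(x,F)\le\omega_b(x,F)+2(1-b/b')\qquad\text{for }b<b'.
\end{equation}
Let $u$ be admissible on $\Omega_b$. The function $v(z)=|\operatorname{Im}z|/b'-1$ is convex, hence plurisubharmonic, and it equals $-1$ on $\Rr^d$. The function $\max\{u-2(1-b/b'),v\}$ equals $v$ near the boundary of $\Omega_b$. Extending it by $v$ gives an admissible function on $\Omega_{b'}$, which proves \eqref{eq:cont}.

For (a), use \eqref{eq:cont} to choose $b<\ell/2$ with $\omega_b(\cdot,F)\ge\omega-\zeta$ on $\Xc\setminus F$. By (i), $|g|\le C_1$ on $\Omega_b$ for some $C_1\ge2$. Unless $g=0$, the function $\log(|g|/C_1)/\log(C_1/\delta)$ is admissible. Hence $|g(x)|\le C_1\delta^{\omega_b(x,F)}$. On $F$ itself, the claim is immediate.

For (b), use \eqref{eq:cont} to choose $x\in\Xc\setminus F$, $b'>\ell/2$, and an admissible $u$ on $\Omega_{b'}$ with $-u(x)<\omega+\zeta$. After multiplying $u$ by a constant slightly above one, we may also assume $u<-1$ on $F$. By upper semicontinuity, $u<-1$ on a neighbourhood of $F$ in $\Cc^d$.

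We apply the one-point form of the extension theorem of \citet{ohsawa1987}, as used by \citet{demailly1992}. It states that each bounded pseudoconvex domain has a constant $C$ with the following property. For every plurisubharmonic $\varphi$ and every point $z_0$ with $\varphi(z_0)>-\infty$, some holomorphic $G$ satisfies $G(z_0)=e^{\varphi(z_0)}$ and $\int|G|^2e^{-2\varphi}\le C$.

The map $z\mapsto(1/(z_j+2\mathrm ib'))_{j\le d}$ sends the convex domain $\Omega_{b'}$ biholomorphically onto a bounded domain, which is therefore pseudoconvex. Transport $\varphi=u\log(1/\delta)$ by this map. We obtain a holomorphic $G$ on $\Omega_{b'}$ with
\[
G(x)=\delta^{-u(x)}\ge\delta^{\omega+\zeta},\qquad
\int_{\Omega_{b'}}|G|^2e^{-2\varphi}\prod_j|z_j+2\mathrm ib'|^{-4}\le C.
\]
Fix $b\in(\ell/2,b')$, and apply the mean value inequality to $|G|^2$ on balls of a small fixed radius. Since $e^\varphi\le1$ everywhere, $|G(z)|\le C(1+|z|)^{2d}$ on $\Omega_b$. Since $e^\varphi\le\delta$ near $F$, $|G|\le C\delta$ on $F$. Take any other point $x'\in\Xc\setminus F$. By (ii), the function
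\[
g(z)=c\,\operatorname{Re}G(z)\,e^{-|z|^2}\,(z-x')\cdot(x-x'),\qquad z\in\Xc,
\]
has the required properties.
\end{proof}

\paragraph{Upper bound in Theorem~\ref{the:regions}.}
Consider a critical round satisfying \eqref{eq:failone}. Let $i$ be the number of the delays $\tau^{(1)},\dots,\tau^{(M)}$ that are less than $n$, so that $p_n=\mathbf 1_{F_i}$. If $i=M$, Step~3 gives $n\eps\le C\beta\sqrt{T\Gamma}$.

Otherwise $n\le\tau^{(i+1)}$. Put $\omega=\omega(F_i)$. If $\omega=0$, the bound $n\eps\le2n$ suffices. This covers $i=0$ and all Mat\'ern kernels.

If $\omega>0$, fix $\zeta\in(0,\omega)$ and apply Lemma~\ref{lem:key} with $q=1$ and $\eta=T^{-\zeta}$. By \eqref{eq:score}, we have $\sigma_D^2\le288\Gamma T^\zeta/(n\eps)$ on $F_i\setminus E$, for a set $E$ with $\pi(E)\le T^{-\zeta}$. For large $T$, every point of $F_i$ lies in a cube of side $h=(2T^{-\zeta})^{1/d}$ contained in $F_i$. Apply \eqref{eq:fill} with $\gamma\ge d/\zeta$. Since $\Gamma$ is polylogarithmic and $n\eps\le2T$, for large $T$ we get
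\[
\sup_{F_i}\sigma_D\le\delta:=T^\zeta(n\eps)^{-1/2}.
\]
By \eqref{eq:dual} and Lemma~\ref{lem:extra}(a), $\sup_\Xc\sigma_D\le C\delta^{\omega-\zeta}$. This bound is trivial if $\delta>1$. Now \eqref{eq:failone} gives $(n\eps)^{1+\omega/2}\le C\beta T^{2\zeta}n$. Hence
\[
n\eps\le C\beta T^{2\zeta}\big(\tau^{(i+1)}\big)^{2/(2+\omega)}.
\]
Since $\zeta$ is arbitrarily small, \eqref{eq:master} completes the upper bound.

\paragraph{Lower bound in Theorem~\ref{the:regions}.}
Fix $0\le i<M$ with $n=\tau^{(i+1)}\ge1$. Then $p_n$ vanishes outside $F_i$.

If $i=0$, apply Lemma~\ref{lem:two} with $f_0=0$ and a fixed non-constant $g$. For a Mat\'ern kernel, apply it with $f_0=0$ and a fixed bump supported outside $F_i$. Both cases give $\Rc^*(T,P)\ge cn$.

In the remaining cases, take $x,x',g$ from Lemma~\ref{lem:extra}(b) with $F=F_i$, and put
\[
f_0(z)=-c\,|z-x|^2|z-x'|^2\psi(z),
\]
with $c$ small enough that $\|f_0\|\le1/2$. Then $\Delta_0$ vanishes at $x$ and $x'$, and it is bounded below by a positive constant on $F_i$. Condition \eqref{eq:sep} holds with $\eps_0=c\delta^{\omega+\zeta}$. Condition \eqref{eq:hide} holds if $\delta$ is a small constant times $n^{-1/(2+\omega+\zeta)}$. Lemma~\ref{lem:two} gives $\Rc^*(T,P)\ge cn^{2/(2+\omega+\zeta)}$. As $M$ is fixed and $\zeta$ is arbitrary, the theorem follows. \qed

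\paragraph{Upper bound in Theorem~\ref{the:tails}.}
Consider a critical round satisfying \eqref{eq:failone}, and put $h=(4n^{-\alpha})^{1/d}$. If $h>1$, then $n\eps\le C$.

Otherwise, apply Lemma~\ref{lem:key} with $q=1/2$ and $\eta=1$. It gives $s\le72\Gamma/n$ outside a set of measure at most $2n^{-\alpha}=h^d/2$. Take a cube in $\Xc$ of side $h$ containing the point $x$ of \eqref{eq:failone}. On this cube, $\Delta\le\Delta(x)+Ch^{\gamma'}$, where $\gamma'=\min\{\gamma,1\}$. Put $y=\Delta(x)+\eps$. Inequalities \eqref{eq:failone}, \eqref{eq:score} and \eqref{eq:fill} give
\[
y\le C\beta\Big(h^\gamma+\sqrt{\frac{\Gamma y}{n\eps}}+\sqrt{\frac{\Gamma h^{\gamma'}}{n\eps}}\Big).
\]
One of the three terms accounts for at least a third of the right side. Using $y\ge\eps$ in each case, we obtain
\[
n\eps\le C\beta\Big(nh^\gamma+\sqrt{n\Gamma}+n^{2/3}(\Gamma h^{\gamma'})^{1/3}\Big).
\]
For SE and RQ, choose an integer $\gamma\ge d/\alpha$. The first term is then bounded, and the last is $\Oct(n^{2/3-\alpha/(3d)})$. For Mat\'ern kernels with $\nu<1$, we have $\gamma=\gamma'=\nu$, and the last term is a weighted geometric mean of the other two. In both cases, \eqref{eq:master} gives the stated bound.

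\paragraph{Lower bound in Theorem~\ref{the:tails}.}
Any profile with delay $T$ on a set of measure at most $T^{-\alpha}$, and no delay elsewhere, belongs to $\mathcal P_\alpha$. We use such profiles in Lemma~\ref{lem:two}, with $n=T$ and $h=cT^{-\alpha/d}$.

For Mat\'ern kernels, let the slow set be a cube of side $h$. Take $f_0=0$, and let $g$ be a bump of height $ch^\nu$ supported in the cube. This gives regret at least $cTh^\nu$.

For SE and RQ, let $\bar z$ be the mean of the coordinates of $z$. Let the slow set be $\{z:\min(\bar z,1-\bar z)<h\}$, whose measure is at most $2(dh)^d$. Take
\[
f_0=-c\,\bar z(1-\bar z)\psi,\qquad g=\delta\bar z\psi.
\]
Both $(0,\dots,0)$ and $(1,\dots,1)$ maximise $f_0$, so \eqref{eq:sep} holds with $\eps_0=c\delta$. Outside the slow set, $\Delta_0\ge ch$. Thus \eqref{eq:hide} holds when $\delta$ is a small constant times $(h/T)^{1/3}$. The regret is at least $cT^{2/3}h^{1/3}$. \qed

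\subsection{Proof of Theorem~\ref{the:price}}

In the construction, the learner must measure a flow across a cut made of responsive edges. The unresponsive edges form a long path. Following that path takes one waiting period for every few edges.

\paragraph{The kernel.}
For a large integer $N$, put
\[
\tau=N^6,\qquad b=\lceil\log_2(4N^7)\rceil,\qquad J=\lfloor N/b\rfloor,\qquad T=J\tau\le N^7.
\]
Consider a directed graph with layers $0,\dots,3N$. The vertices of layer $i$ are the binary strings of length $\min\{i,b\}$. Each vertex before the last layer has two outgoing edges, obtained by appending a bit and keeping at most the last $b$ bits. Every vertex has degree at most four. The \emph{level} of an edge is the layer of its head.

A \emph{flow} is a real function $g$ on the edges, with inflow equal to outflow at every vertex of layers $1,\dots,3N-1$. Its value $\operatorname{val}(g)$ is the outflow of the single vertex of layer $0$, the source.

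The inputs are the edges and two further points $x_+,x_-$. A flow $g$ defines the function
\[
f(e)=g(e)/N,\qquad f(x_\pm)=\pm\operatorname{val}(g)/2,
\]
whose norm we define to be the Euclidean norm of $g$. This is an RKHS with $k(x,x)\le1$. For large $N$, it has at most $3N2^{b+1}+2\le T^2$ inputs.

A string $\rho\in\{0,1\}^{3N}$ determines a path from the source to the last layer. The profile $P^\rho$ has infinite delay at $x_\pm$ and on the first $N$ edges of this path. It has delay $\tau$ elsewhere.

\paragraph{Known profile.}
Let $P'\in\Nc_1(P^\rho)$. By \eqref{eq:nbhd} with $n=\tau+1$ and $q=1$, all but at most $2N+2$ edges respond within $\tau$ steps almost surely. Let $W$ be the set of vertices joined to the source by exceptional edges, ignoring directions, together with the source. Then $|W|\le2N+3\le3N$, and $W$ misses the last layer.

At most $12N$ edges cross the boundary of $W$, and none of them is exceptional. By conservation, $\operatorname{val}(g)$ is a signed sum of $g$ over these edges. Query each of them $N^5$ times and wait $\tau$ steps. This gives an unbiased estimate of $\operatorname{val}(g)$ with standard deviation at most $\sqrt{12}/N$.

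For the remaining steps, query $x_+$ or $x_-$ according to the sign of the estimate. The regret per step is at most $1/N$ plus the absolute estimation error. Therefore
\[
\Rc_1^*(T,P^\rho)\le2(12N^6+\tau)+5T/N\le31N^6.
\]

\paragraph{Unknown profile.}
Fix an algorithm and draw $\rho$ uniformly. Let $f_\pm$ correspond to the flows equal to $\pm(3N)^{-1/2}$ on the path and to zero elsewhere. Split time into $J$ windows of $\tau$ steps. A query cannot influence other queries in its own window.

Define a simulated run as follows. A query in window $j$ gets no answer if it is $x_\pm$ or a path edge of level at most $jb$. Any other query is answered after $\tau$ steps with its noise term alone.

In this run, the queries of window $j$ depend on $\rho$ only through its first $(j-1)b$ bits. An edge of level greater than $jb$ lies on the path only if its head matches $b$ later bits of $\rho$. So, with probability at least $1-T2^{-b}\ge3/4$, no query of any window $j$ is a path edge of level greater than $jb$.

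On this event, since $jb\le N$, the true runs under $(f_+,P^\rho)$ and $(f_-,P^\rho)$ both coincide with the simulated run, using the same noise and internal randomness. We have $f_-=-f_+$ and $\max f_\pm\ge1/(2\sqrt{3N})$. The two regrets therefore sum to at least $T/\sqrt{3N}$. Hence, for some $\rho$ and some sign,
\[
\E\Rc(T)\ge\frac{3T}{8\sqrt{3N}}\ge\frac{cN^{13/2}}{\log N}.
\]
The ratio to $1+31N^6$ is at least $c\sqrt N/\log N$. For large $N$, this exceeds $N^{7/15}\ge T^{1/15}$. \qed

\end{document}
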